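# Discovery of Control-Endogenous Latent States from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with rich sensors must decide which situations are worth telling apart. A courier, for example, may leave the weather and the shop windows out of her notes. But if a note lets her choose the right turn at every junction, it must determine the address. Can the guarantee for multi-step inverse models be proved this directly? We show that it can: summed over horizons, the information about actions that a representation loses equals the uncertainty it leaves about the destination. This two-line identity yields the main theorem of Lamb et al. (2022) in every case in which that theorem is true. It also shows that the true encoder is optimal and controls nearly optimal encoders. A short count then improves the horizon in the corrected, diameter-only form of the theorem from $2D^2+D$ to $D^2/2+O(D)$, which is asymptotically sharp.

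## 1 Introduction

A camera pointed at a robot records the robot along with much that the robot cannot influence. The AC-State algorithm of Lamb et al. (2022) aims to keep only the first part, the *control-endogenous state*. It trains an encoder to predict an action from the observation before it and an observation $k$ steps later. Their main theorem concerns deterministic endogenous dynamics of diameter $D$. It says that no partition coarser than the true one is consistent with these inverse models for $k\le D$.

One point about the statement must be settled first. The original proof uses the diameter bound in the form "every state can be reached in *exactly* $D$ steps". Levine et al. (2024) showed that with only a bound on shortest paths, the theorem is false. A proof at full strength therefore has two tasks. It must establish the conclusion whenever it holds, and it must say what horizon the diameter alone guarantees. We do both.

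Why should predicting actions reveal the state? Let $y$ be whatever a representation keeps about the last state $s_h$ of a trajectory. Then

$$\sum_{t=0}^{h-1} I(a_t;s_h\mid s_t,y)=H(s_h\mid s_0,y).\tag{1}$$

If $y$ predicts each action as well as $s_h$ does, the left side is zero, so $y$ and the starting state determine $s_h$. Our proofs use only the basic rules for entropy and no result from earlier work on this problem.

## 2 Prior Approaches

We know of two earlier arguments for the theorem. Both look for a particular inverse model that distinguishes a given pair of states.

**Limitations of Induction on the Horizon:** Lamb et al. (2022) induct over all starting states at once. They decompose the family of inverse models, treat three reachability cases, and apply Bayes' rule in both the base case and the step. Optimality of the true encoder is a separate proposition, which rests on a factorization result of Efroni et al. (2022).

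**Limitations of Witness Arguments:** The closest work, and the simplest earlier proof we know, is that of Levine et al. (2024). They choose a *witness*, a state that reaches both given states in the same, smallest possible, number of steps. Minimality forces the two sets of feasible first actions to be disjoint. This step is short, but it is only part of the guarantee. One must still show that the true encoder is optimal, turn disjointness into a gap in the loss, and bound the distance to the witness. They prove the bound $2D^2+D$ and give examples that need $D^2/2+O(D)$.

**Related Uses of Information:** Work on empowerment uses the fact that, under deterministic dynamics, the information between an action sequence and its endpoint is the entropy of the endpoint (Klyubin et al., 2005; Salge et al., 2014). Equation (1) is a conditional, stepwise form of this fact. Hyeon et al. (2026) identify a term like those in (1) as the cost of compressing a goal when predicting actions. Our intuition also draws on the use of inverse models as goal-reaching policies (Ghosh et al., 2021; Mhammedi et al., 2023).

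**Related Bounds for Digraphs:** The largest witness distance is the scrambling index of the reversed graph, which Akelbek and Kirkland (2009) bound by order and girth. Working modulo the length of a short cycle is a standard device in that area. Shen (1995) and Neufeld (1996) proved that an aperiodic digraph of diameter $D$ has walks of length $D^2+1$ between all pairs. This is sharper than the value $D^2+2D$ that our count gives as a by-product.

**Significance of this Work:** One sum replaces the search for a distinguishing inverse model, the separate optimality argument, and the passage to the loss (Table 1). To our knowledge, this use of (1) and the upper bound $D^2/2+O(D)$ are new.

| | Induction | Witness argument | This paper |
|---|---|---|---|
| Separation of states | three cases | minimal witness, contradiction | equation (1) |
| Optimality of the true encoder | separate step | separate step | equation (1) |
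| Bound for nearly optimal encoders | ✗ | ✗ | equation (1) |
| Horizon from the diameter, aperiodic case | ✗ | $2D^2+D$ | $D+\lceil D/2\rceil(D+1)$ |

*Table 1: An overview of the three arguments.*

## 3 Exogenous Block MDP Setting

**Notation and Assumptions:** We write $H$ for entropy and $I$ for mutual information. The model is that of Efroni et al. (2022).

**Definition 3.1 (Deterministic Ex-BMDP).** The endogenous state lies in a finite set $\mathcal S$ and follows $s_{t+1}=T(s_t,a_t)$, with actions from a finite set $\mathcal A$. The exogenous state $e_t$ is a Markov chain unaffected by actions and endogenous states. Each observation $x_t\in\mathcal X$ is drawn from $q(\cdot\mid s_t,e_t)$ with fresh randomness. These distributions have disjoint supports, so $s_t=f_\star(x_t)$ for a map $f_\star$.

A *walk* is a sequence of endogenous states produced by some actions. We let $\mathcal R(s,h)$ be the set of endpoints of walks from $s$ with exactly $h$ steps. The dynamics are *aperiodic* if the lengths of closed walks have greatest common divisor 1.

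**Assumption 3.1 (Diameter).** Every state can be reached from every other in at most $D$ steps, where $D\ge1$.

**Assumption 3.2 (Policy).** Actions are drawn as $a_t\sim\pi(\cdot\mid s_t)$, with $\pi(a\mid s)>0$ for all $a$ and $s$.

**Justification of Assumptions:** Both are among the assumptions of Lamb et al., and they hold throughout this paper. Assumption 3.2 gives every walk positive probability, so $s_h$ has support $\mathcal R(s,h)$ when $s_0=s$.

**Goal:** An encoder, or partition, is a map $f:\mathcal X\to\{1,\dots,N\}$. It *separates* $B\subseteq\mathcal S$ if $f(x)\neq f(x')$ whenever $f_\star(x)$ and $f_\star(x')$ are distinct elements of $B$. We want to know when inverse models force $f$ to separate $\mathcal S$, that is, to refine $f_\star$.

## 4 AC-State: Consistency and Loss

For $v\in\mathcal R(u,k)$, the $k$-step inverse model is $P(a\mid u,v,k)=\mathbb P(a_0=a\mid s_0=u,\,s_k=v)$. The following two notions are those of Lamb et al.

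**Definition 4.1 (Inverse Models from $s$).** The family $\mathrm{AC}(s,h)$ has an entry $P(\cdot\mid u,v,k)$ for each $1\le k\le h$, $u\in\mathcal R(s,h-k)$ and $v\in\mathcal R(u,k)$.

**Definition 4.2 (Consistency).** A partition $f$ is consistent with $\mathrm{AC}(s,h)$ if $f(x)=f(x')$ implies
$$P(\cdot\mid u,f_\star(x),k)=P(\cdot\mid u,f_\star(x'),k)$$
for all $u$ and $k$ for which the family has both entries.

The algorithm itself minimizes a log loss and prefers minimizers with few labels. With the best predictor fitted to $f$, the loss on a window of $h$ steps is

$$\mathcal L_h(f)=\sum_{t=0}^{h-1}H\big(a_t\mid f(x_t),f(x_h)\big).$$

For stationary data, this is $h$ times the AC-State objective with $k$ uniform on $\{1,\dots,h\}$. In statements about $\mathcal L_h$ we assume, as Lamb et al. do, that $s_0$ has full support and is independent of $e_0$.

## 5 Theoretical Analysis

We state the identity first, then the main theorem, and then the consequences for the loss and the horizon. All proofs are in Appendix A. The main theorem needs only A.1 and A.2.

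### 5.1 High Level Intuition

Picture an observer who holds a clue $y$ about the destination and watches the agent move. Her uncertainty about the destination starts at $H(s_h\mid s_0,y)$ and ends at zero. The dynamics are deterministic, so she learns only from the actions. Mutual information is symmetric, so what an action tells her about the destination is what the destination would have told her about the action. If the clue already predicts the actions as well as the destination does, she learns nothing along the way. She must then have known the destination from the start.

### 5.2 Lost Action Information Equals Lost State Information

**Proposition 5.1.** *Run $\pi$ for $h$ steps from any initial distribution. If $y$ is conditionally independent of $(s_0,a_0,\dots,s_{h-1},a_{h-1})$ given $s_h$, then (1) holds.*

### 5.3 Discovery of the Full Endogenous State

**Theorem 5.2 ($f_\star$ is the coarsest consistent partition).** *For every $s\in\mathcal S$ and $h\ge1$, a partition is consistent with $\mathrm{AC}(s,h)$ if and only if it separates $\mathcal R(s,h)$. In particular, if $\mathcal R(s,D)=\mathcal S$, the partitions consistent with $\mathrm{AC}(s,D)$ are exactly $f_\star$ and its refinements.*

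The second sentence is the theorem of Lamb et al., with the diameter hypothesis in the form their proof uses. The first sentence shows that nothing has been given up, under each reading of their statement.

- **One starting state.** Their conclusion holds exactly when $\mathcal R(s,D)=\mathcal S$. Otherwise a missing state can be merged with any other.
- **All starting states together.** It holds exactly when every two states lie in a common set $\mathcal R(s,D)$. Otherwise an offending pair can be merged.
- **All starting states, with a missing entry counted as different from a present one.** It then holds with no further hypothesis. Every state has a predecessor, so each $v$ lies in some $\mathcal R(s,D)$. A state sharing a label with $v$ must lie there too, and Theorem 5.2 applies. We do not adopt this convention, because a learner never sees a missing entry.

### 5.4 Optimality and Minimality from One Inequality

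The identity also handles the loss, even for encoders that depend on the exogenous noise.

**Proposition 5.3.** *Every encoder satisfies*

$$\mathcal L_h(f)-\mathcal L_h(f_\star)\ \ge\ H\big(s_h\mid s_0,e_h,f(x_h)\big).\tag{2}$$

*Hence $f_\star$ minimizes $\mathcal L_h$. If every two states lie in a common set $\mathcal R(s,h)$, then every minimizer has at least $|\mathcal S|$ labels. In that case, a minimizer with exactly $|\mathcal S|$ labels satisfies $f(x_h)=\sigma_{e_h}(s_h)$ almost surely, for some bijections $\sigma_e$.*

So an encoder within $\varepsilon$ of the optimum leaves at most $\varepsilon$ of entropy in $s_h$, given $s_0$ and $e_h$.

### 5.5 The Horizon Guaranteed by the Diameter

Every state lies on a closed walk of length at most $D+1$: take one action and return by a shortest path.

**Proposition 5.4.** *Let $s$ lie on a closed walk of length $c\ge1$.*

*(a) If two states lie in a common set $\mathcal R(u,k)$, then for every $K\ge D+\lfloor c/2\rfloor(D+1)$ they lie in a common set $\mathcal R(u',K)$.*

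*(b) If the dynamics are aperiodic, then $\mathcal R(s,K)=\mathcal S$ for every $K\ge D+(c-1)(D+1)$.*

For aperiodic dynamics, (b) shows that (a) applies to every pair. Taking $c\le D+1$ and applying Theorem 5.2 and Proposition 5.3 gives the corrected guarantee.

**Corollary 5.5.** *Let the dynamics be aperiodic and let $K\ge D+\lceil D/2\rceil(D+1)$. Then $f_\star$ is the coarsest partition consistent with all the families $\mathrm{AC}(s,K)$, and it has the fewest labels among the minimizers of $\mathcal L_K$. If $K\ge D^2+2D$, it is the coarsest partition consistent with any one of these families.*

If some action leaves some state unchanged, then $c=1$ and the first conclusion needs only $K\ge D$. Levine et al. also note this case.

## 6 Examples

Three examples show why the qualifications above are needed. Levine et al. (2024) already observed quadratic horizons, failure under periodicity, and non-uniqueness of the endogenous state.

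### 6.1 A Cycle with One Shortcut

We use the Wielandt digraph, which is extremal for the scrambling index (Akelbek and Kirkland, 2009). For $D\ge2$, take the cycle $0\to1\to\dots\to D\to0$ and add the move $D\to1$. The result is aperiodic and has diameter $D$. Let $m=\lfloor D/2\rfloor$.

Consider two walks with the same start and the same length, ending at $D-m$ and at $D$. They can part only at $D$, so after deleting a common prefix both start there. A nonempty walk from $D$ to $v\ge1$ that makes $j$ full laps before its last leg has length $v+jD+i$, where $0\le i\le j+1$ counts its visits to $0$.

Equal lengths force the two values of $i$ to differ by $m$ modulo $D$, so one of them is at least $m$. That walk has length at least
$$(D-m)+(m-1)D+m=mD.$$
Merging the two states is therefore consistent at every horizon below $D\lfloor D/2\rfloor$. Horizon $D$ fails for $D\ge4$, and the leading term $D^2/2$ in Corollary 5.5 is optimal.

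### 6.2 Periodic Dynamics

Suppose a state and one of its successors lie in a common set $\mathcal R(u,k)$. Returning to $u$ from the successor gives two closed walks whose lengths differ by one. Under periodic dynamics this is impossible, so merging these two states is consistent at every horizon.

### 6.3 Labels that Depend on the Noise

Let states and actions be bits, with $s_{t+1}=s_t\oplus a_t$ and with $s_0$ and the actions uniform. Let $e$ be a random bit that never changes. The encoder $s\oplus e$ has the same loss as $f_\star$, so the bijections in Proposition 5.3 can depend on $e$.

## 7 Conclusion

The guarantee for multi-step inverse models is an instance of the chain rule for entropy. The identity shows which states are distinguished and how much a nearly optimal encoder can lose. What remains is a question about lengths of walks, which a count of residues answers up to $O(D)$.

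**Limitations and Future Work:** Like the original theorem, our results concern population quantities. We do not determine the linear term of the worst-case horizon. Periodic dynamics call for a different objective, such as the one of Levine et al. (2024). Under stochastic endogenous dynamics the observer also learns from the transitions, so (1) acquires extra terms.

## A Detailed Theory

### A.1 The Sum Telescopes

**Proof of Proposition 5.1.** The pair $(s_t,a_t)$ determines $s_{t+1}$, and by the Markov property it is independent of $(s_h,y)$ given $s_{t+1}$. Hence

$$I(a_t;s_h\mid s_t,y)=H(s_h\mid s_t,y)-H(s_h\mid s_t,a_t,y)=H(s_h\mid s_t,y)-H(s_h\mid s_{t+1},y).$$

Sum over $t$ and use $H(s_h\mid s_h,y)=0$. ∎

### A.2 Consistent Partitions Separate the Reachable States

**Proof of Theorem 5.2.** Let $f$ be consistent, and suppose it gives one label to observations of $v,v'\in\mathcal R(s,h)$. Start at $s_0=s$, and let $y$ be $s_h$ with the values $v$ and $v'$ identified. The law of $a_t$ given $(s_t,s_h)$ is the entry $P(\cdot\mid s_t,s_h,h-t)$ of $\mathrm{AC}(s,h)$, so by consistency it depends only on $(s_t,y)$. Every term on the left of (1) therefore vanishes, and $y$ determines $s_h$. Both $v$ and $v'$ have positive probability, so $v=v'$.

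Conversely, every entry of $\mathrm{AC}(s,h)$ has its target in $\mathcal R(s,h)$. If $f$ separates this set, Definition 4.2 only compares an entry with itself. ∎

*Remark.* If only Theorem 5.2 is wanted, the observer can track what is possible instead of tracking entropy. For distinct $v,v'\in\mathcal R(s,h)$, follow any $h$-step walk from $s$ to $v$. At the start $v'$ is reachable in exactly the remaining time, and at the end it is not. The action at which this changes has positive inverse probability for target $v$ and zero for target $v'$. This is a form of the earlier certificate arguments that needs neither the induction nor a minimal witness, but it does not give (2).

### A.3 The Excess Loss Bounds the Remaining Entropy

**Proof of Proposition 5.3.** The endogenous trajectory, the exogenous trajectory and the emission noises are independent. So $y=(f(x_h),e_h)$ satisfies the hypothesis of Proposition 5.1, and for $t<h$ the observation $x_t$ is independent of $(a_t,x_h)$ given $(s_t,e_h)$. Therefore

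$$H\big(a_t\mid f(x_t),f(x_h)\big)\ \ge\ H(a_t\mid x_t,y)=H(a_t\mid s_t,y)=H(a_t\mid s_t,s_h)+I(a_t;s_h\mid s_t,y).$$

Summing over $t$ and applying (1) gives (2).

For a minimizer, (2) says that $(s_0,e_h,f(x_h))$ determines $s_h$ almost surely. Let $F_e(v)$ be the nonempty set of labels that have positive probability under $q(\cdot\mid v,e)$. If distinct states $v,v'$ lie in $\mathcal R(s,h)$, then $(s_0,s_h)$ takes both values $(s,v)$ and $(s,v')$ with positive probability, independently of $e_h$. So $F_e(v)$ and $F_e(v')$ are disjoint for almost every value $e$ of $e_h$. When this holds for all pairs, there are at least $|\mathcal S|$ labels. If there are exactly $|\mathcal S|$, each $F_e(v)$ is a single label $\sigma_e(v)$. ∎

### A.4 Residues of Walk Lengths Spread Quickly

**Proof of Proposition 5.4.** Let $Z_t(v)$ be the set of residues modulo $c$ of the lengths of walks from $s$ to $v$ with at most $t$ steps. Put $m_t=\min_v|Z_t(v)|$, so that $m_D\ge1$. We have

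$$Z_{t+1}(v)=Z_t(v)\cup\bigcup_{w\to v}\big(Z_t(w)+1\big),$$

so once a step changes none of the sets, they are final. If instead some $Z_t(w)$ grows, then $|Z_{t+1}(w)|>m_t$. Every $v$ is within $D$ steps of $w$, so $Z_{t+D+1}(v)$ contains a translate of $Z_{t+1}(w)$, and $m_{t+D+1}>m_t$. Consequently:

> If $K\ge D+j(D+1)$, then either the sets $Z_K(v)$ are final, or each has more than $j$ elements.

**Part (a).** Call the two states $v$ and $v'$, and take $j=\lfloor c/2\rfloor$. The sets $Z_K(v)$ and $Z_K(v')$ intersect. In the first case, this is because $s$ reaches $v$ and $v'$ through $u$ by walks of equal length. In the second, each set holds more than half of the residues.

We thus have walks from $s$ to $v$ and to $v'$ whose lengths are at most $K$ and congruent modulo $c$. Extend both backwards around the closed walk until they have length $K$. They now start at the same state $u'$.

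**Part (b).** The residues of closed walks at $s$ are closed under addition, so they form a subgroup of $\mathbb Z/c\mathbb Z$. This subgroup contains the length of any closed walk, since a round trip from $s$ to that walk can be made with or without traversing it. By aperiodicity it is the whole group. Each final set contains a translate of it, and so contains every residue.

Taking $j=c-1$, we find in both cases that every $Z_K(v)$ contains the residue of $K$. Padding the corresponding walk with copies of the closed walk gives $v\in\mathcal R(s,K)$. ∎
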